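# On the limits of affine equivariant robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, the eigenvectors of a scatter M-estimator have the asymptotic covariance of Wishart eigenvectors multiplied by a scalar, which light-tailed data can make arbitrarily small. This paper determines how much of that gain is available from $n>p$ zero-mean complex elliptical samples of dimension $p\ge2$. First, under every radial law, every affine equivariant estimator has symmetrized Kullback–Leibler risk at least $1-n/p^2$ times that of the optimally scaled Gaussian-core Wishart equivalent. For points on an ellipsoid and $n\le p^2$, an explicit estimator attains this bound within a factor $\sqrt{p/(p-1)}$. Second, consider a factor model with finitely many fixed, distinct spikes, and let $p\to\infty$ with $p/n\to c<1$ and $n/p^2\to\kappa<1$. The squared eigenvector errors of every such estimator are then asymptotically at least $1-\kappa$ times the Wishart ones, and this factor is attained. If $c=0$, the same holds for the principal subspace. Consequences for Cramér–Rao bounds and adaptive filtering are given.

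## I. Introduction

Robust principal component analysis (PCA) often uses the eigenvectors of an M-estimator of scatter [2], [3]. Drašković, Breloy and Pascal [1] analysed this procedure for complex elliptically symmetric (CES) data in fixed dimension. They compared it with the Gaussian-core Wishart equivalent (GCWE) of [4]. The asymptotic covariances of the eigenvectors and of the principal subspace are those of the GCWE multiplied by a constant $\vartheta_1$.

How far can this constant be improved? Fixed-dimensional theory sets no limit, since $\vartheta_1$ is arbitrarily close to zero for maximum likelihood under sufficiently light tails.

Existing lower bounds do not settle the question. The Cramér–Rao bounds for CES scatter matrices and subspaces [5], [6] vanish as the radial law concentrates. The Gaussian law is the most favourable compound-Gaussian law [7], but that comparison excludes light tails. Tyler's estimator attains the Gaussian rate under every elliptical law [8], which makes it rate-optimal in the worst case over laws. The random matrix analyses [9], [10] concern particular estimators. Barriers to affine equivariance are known for mean estimation [11]. Recent work on ellipsoid fitting [12] locates a threshold of order $p^2$, but for the existence of an ellipsoid through random points rather than for its estimation.

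We allow any radial law, even one known to the user, and any affine equivariant estimator. We obtain:

- **A finite-sample bound.** For all $n>p\ge2$, the symmetrized Kullback–Leibler risk is at least $1-n/p^2$ times the optimal Wishart risk. For $n\le p^2$ this is sharp within a factor $\sqrt{p/(p-1)}$.
- **The optimal constant for PCA.** Take fixed, distinct spikes, and let $p\to\infty$ with $p/n\to c<1$ and $n/p^2\to\kappa<1$. The smallest possible ratio of the squared eigenvector error to its Wishart value is $1-\kappa$. In particular, the Baik–Ben Arous–Péché threshold [13] cannot be lowered, even for data that determine the spike exactly.

The first result rests on a reverse Jensen inequality for Wishart matrices conditioned on linear measurements. Its scalar case is a classical moment inequality for log-concave functions [16]. We prove it by the $L^2$ method that Cordero-Erausquin [17] developed for Raufi's matrix-valued log-concave weights. The second result uses a coupling in the spirit of Hájek's convolution theorem.

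Section II sets up the model. Section III treats the scatter matrix and its eigenvalues, and Section IV its eigenvectors. Section V gives examples and Section VI concludes. Proofs of the theorems are in the appendices.

*Notations.* $A^H$ is the conjugate transpose. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Hermitian $p\times p$ matrices form a real Euclidean space of dimension $p^2$, with the Loewner order $\preceq$. We write $x_+=\max(x,0)$ and $c_n=p/n$. In asymptotic statements, the radial law and the estimator may depend on $p$.

## II. Background

### A. CES distributions

The data $Z=[z_1,\dots,z_n]$, with $n>p\ge 2$, have the Gaussian-core representation
$$z_i=\sqrt{\mathcal Q_i}\;\Sigma^{1/2}g_i/\|g_i\|,\qquad g_i\sim\mathcal{CN}(0,I)\ \text{i.i.d.}$$
The modular variates $\mathcal Q_i>0$ are i.i.d. and independent of the $g_i$. Their law, called the radial law, is arbitrary. If $\mathcal Q\equiv p$, the data lie on the ellipsoid $z^H\Sigma^{-1}z=p$.

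### B. Equivariant estimators and the GCWE

An estimator is a measurable map $Z\mapsto\widehat\Sigma(Z)\succ0$. It is *equivariant* if $\widehat\Sigma(AZ)=A\widehat\Sigma(Z)A^H$ for all invertible $A$, on an invariant set of probability one. Maronna's M-estimators are equivariant. So is Tyler's estimator when its determinant is matched to that of the sample covariance matrix (SCM).

Put $G=[g_1,\dots,g_n]$ and $W=GG^H/n$, so that the GCWE is $\Sigma^{1/2}W\Sigma^{1/2}$. The matrix $W$ has density proportional to $\det(W)^{n-p}e^{-n\operatorname{tr}W}$. It is independent of $Y=W^{-1/2}G=[y_1,\dots,y_n]$.

Let $\mathcal V$ be the real span of the matrices $y_iy_i^H$. It contains $I$, because $YY^H=nI$, and almost surely has dimension $k=\min(n,p^2)$. Let $\mathcal P$ and $\mathcal P^\perp$ be the orthogonal projectors onto $\mathcal V$ and $\mathcal V^\perp$. Let $\mathcal F$ be the $\sigma$-field generated by $Y$, the $\mathcal Q_i$ and $\mathcal PW$.

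Since $\|g_i\|^2=y_i^HWy_i$, the matrix $Z_0$ with columns $\sqrt{\mathcal Q_i}\,y_i/\|g_i\|$ is $\mathcal F$-measurable. As $Z=\Sigma^{1/2}W^{1/2}Z_0$, equivariance gives
$$S:=\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}=W^{1/2}M^{-1}W^{1/2},\qquad M:=\widehat\Sigma(Z_0)^{-1}.\tag{1}$$
An equivariant estimator therefore amounts to a guess $M$ of $W$ from $n$ linear measurements. The law of $S$ is unitarily invariant and does not depend on $\Sigma$. Its eigenvalues are denoted $s_1\ge\dots\ge s_p$.

We use the natural distance $d^2_{nat}(\widehat\Sigma,\Sigma)=\sum_j\ln^2s_j$ and the symmetrized Kullback–Leibler loss
$$\mathcal L(A,B)=\operatorname{tr}(A^{-1}B)+\operatorname{tr}(B^{-1}A)-2p.$$
They agree to second order, and $\mathcal L(\widehat\Sigma,\Sigma)=\mathcal L(M,W)$. Since $\mathbb EW^{-1}=\frac n{n-p}I$, the best multiple of the GCWE has $\mathcal L$-risk
$$R(n)=2p\Big(\sqrt{\tfrac{n}{n-p}}-1\Big).$$

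### C. Standard asymptotic regime

For fixed $p$ and $n\to\infty$, [1, Theorem III.1] gives the $i$th eigenvector of an M-estimator the asymptotic squared error
$$\frac{\vartheta_1}{n}\sum_{j\ne i}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},\tag{2}$$
where the $\lambda_j$ are the eigenvalues of $\Sigma$. The GCWE has $\vartheta_1=1$.

Maximum likelihood under the generalized Gaussian generator $\exp(-t^\beta)$ has $\vartheta_1=(p+1)/(p+\beta)$. For $\beta>1$ its weight falls outside Maronna's conditions, but the estimator is equivariant and (2) follows from standard likelihood theory.

## III. Limits for the scatter matrix and its eigenvalues

**Theorem 1 (Finite-sample lower bound).** Let $n>p\ge2$ and let the radial law be arbitrary. Every equivariant estimator satisfies, for every $\Sigma$,
$$\mathbb E\,\mathcal L(\widehat\Sigma,\Sigma)\ \ge\ \Big(1-\frac n{p^2}\Big)_+R(n).$$
Every estimator, equivariant or not, satisfies
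$$\sup_{\Sigma}\ \mathbb E\,\mathcal L(\widehat\Sigma,\Sigma)\ \ge\ \Big(1-\frac n{p^2}\Big)_+R(n+p).$$

*Proof:* See Appendix A.

For $\mathcal Q\equiv p$, consider the bounded convex set $\{K\succ0:\ z_i^HKz_i=p\text{ for all }i\}$. Give it the probability density proportional to $\det(K)^{n-p}$, relative to Lebesgue measure on its affine hull. Define $\widehat\Sigma_*$ as the inverse of the mean of $K$.

**Theorem 2 (Sharpness).** Let $\mathcal Q\equiv p$ and $p<n\le p^2$. Then $\widehat\Sigma_*$ is equivariant and unbiased, and
$$\mathbb E\,\mathcal L(\widehat\Sigma_*,\Sigma)=\frac{p^2-n}{n-p}.$$
Its best multiple has risk
$$2p\Big(\sqrt{\tfrac{n(p-1)}{p(n-p)}}-1\Big)\ \le\ \sqrt{\tfrac p{p-1}}\,\Big(1-\frac n{p^2}\Big)R(n).$$

*Proof:* See Appendix B.

**Theorem 3 (An independent Wishart factor).** Let $p\to\infty$ with $\limsup p/n<1$. For arbitrary radial laws and equivariant estimators there is, on an enlarged probability space, a copy $W'$ of $W$ that is independent of $M$ and satisfies
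$$\sum_{j=1}^p\ln^2(s_j/s_j')=O_P(1),$$
where $s'_1\ge\dots\ge s'_p$ are the eigenvalues of $M^{-1}W'$. If moreover $p/n\to0$ and $n/p^2\to\kappa<1$, then
$$d^2_{nat}(\widehat\Sigma,\Sigma)\ge(1-\kappa-o_P(1))\,p^2/n.$$

*Proof:* See Appendix C.

**Remark 1.**

- Halving the Wishart risk with an equivariant estimator requires $n\ge p^2/2$, whatever the radial law.
- If $p/n\to0$, then $R(n+p)\sim R(n)\sim p^2/n$. Dropping equivariance then does not lower the optimal first-order constant for unstructured $\Sigma$.

## IV. Limits for the eigenvectors and the principal subspace

Consider the factor model
$$\Sigma=\gamma^2\Big(I+\sum_{i=1}^r\theta_iu_iu_i^H\Big),\qquad \theta_1>\dots>\theta_r>0,$$
where $r$ and the $\theta_i$ are fixed and $U_r=[u_1,\dots,u_r]$ has orthonormal columns. Let $\Pi_r=U_rU_r^H$. Write $\widehat u_i$ for the $i$th eigenvector of $\widehat\Sigma$, and $\widehat\Pi_r$ for the projector onto the first $r$ of them. We work in the regime
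$$p\to\infty,\qquad p/n\to c\in[0,1),\qquad n/p^2\to\kappa\in[0,1).\tag{3}$$
Note that $c>0$ forces $\kappa=0$. The squared error of the Wishart eigenvector is
$$e_i=\min\Big\{1,\ \frac{c_n(1+\theta_i)}{\theta_i(\theta_i+c_n)}\Big\}.$$
When $c=0$, formula (2) is equivalent to $\vartheta_1e_i$.

**Theorem 4 (Lower bound for PCA).** Assume (3). For arbitrary radial laws and equivariant estimators, and each $i\le r$,
$$\min_x\big(1-|u_i^Hx|^2\big)\ \ge\ (1-\kappa-o_P(1))\,e_i,$$
where $x$ ranges over all unit eigenvectors of $\widehat\Sigma$. If $c=0$, then also
$$\|\widehat\Pi_r-\Pi_r\|_F^2\ \ge\ (1-\kappa-o_P(1))\;2\sum_{i=1}^re_i.\tag{4}$$

*Proof:* See Appendix D.

**Theorem 5 (Sharpness for PCA).** Assume (3). If $c>0$, take Gaussian data and the SCM. If $c=0$, take $\mathcal Q\equiv p$ and $\widehat\Sigma_*$. Then
$$(1-|u_i^H\widehat u_i|^2)/e_i\to1-\kappa$$
in probability for each $i\le r$. If $c=0$, then (4) holds with equality.

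*Proof:* See Appendix E.

**Remark 2.**

- When $c=0$, the prediction (2) must fail if $\limsup\vartheta_1<1-\kappa$.
- If $\theta_i\le\sqrt c$, then $u_i$ is asymptotically orthogonal to every eigenvector of $\widehat\Sigma$, and hence to its principal subspace.

## V. Examples

### A. Intrinsic Cramér–Rao bound

For the generator $\exp(-t^\beta)$, the bound of [5] used in [1] reads
$$\mathrm{CRB}=\frac{(p^2-1)(p+1)}{n(p+\beta)}+\frac1{n\beta}.$$
The table evaluates the formulas at $p=20$, the dimension used in [1].

| $n$ | $R(n)$ | Equivariant bound (Theorem 1) | Attained (Theorem 2) | CRB, $\beta=400$ |
|---|---|---|---|---|
| 40 | 16.57 | 14.91 | 15.14 | 0.50 |
| 100 | 4.72 | 3.54 | 3.59 | 0.20 |
| 200 | 2.16 | 1.08 | 1.10 | 0.10 |
| 300 | 1.40 | 0.351 | 0.356 | 0.067 |

The last column concerns $d^2_{nat}$ and the others concern $\mathcal L$. Theorem 3 gives the comparison in a single loss. If $\beta/p\to\infty$ and (3) holds with $c=0$, the $d^2_{nat}$-risk of every equivariant estimator exceeds the CRB by a diverging factor.

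### B. SNR loss

For a steering vector $d\ne0$, the full-rank adaptive filter $\widehat\Sigma^{-1}d$ has signal-to-noise ratio (SNR) loss
$$\rho=\frac{(d^H\widehat\Sigma^{-1}d)^2}{(d^H\widehat\Sigma^{-1}\Sigma\widehat\Sigma^{-1}d)\,(d^H\Sigma^{-1}d)}.$$
For the GCWE, $1/\mathbb E[1/\rho]=1-(p-1)/n$ by the Reed–Mallett–Brennan law [18]. This value can be improved by at most $O(1/p)$.

**Proposition 1.** There is an absolute constant $C$ such that, for all $n>p\ge2$, every radial law and every equivariant estimator,
$$\frac1{\mathbb E[1/\rho]}\ \le\ 1-\frac p{n+1}+\frac Cp.$$

*Proof:* See Appendix F.

### C. The cost of equivariance

Theorem 4 fails without equivariance, by a dimension count of the kind used in phase retrieval [19].

**Proposition 2.** In the factor model with $\mathcal Q\equiv p$ and $n\ge2pr+2$, the data determine $\Sigma$ almost surely.

*Proof:* Every inverse scatter matrix in the model has the form $K=\alpha I-FF^H$, with $\alpha\in\mathbb R$ and $F\in\mathbb C^{p\times r}$. Consider the semialgebraic set of triples $(\alpha,F,G)$ such that $K\ne\Sigma^{-1}$ and
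$$g_i^H(\Sigma^{1/2}K\Sigma^{1/2}-I)g_i=0\quad\text{for all }i.$$
Its fibres over $(\alpha,F)$ have dimension at most $n(2p-1)$. Its dimension is therefore at most $2pr+1+n(2p-1)<2pn$, and its projection onto $G$ is a null set. So $\Sigma^{-1}$ is almost surely the only such $K$ with $z_i^HKz_i=p$ for all $i$. ∎

For example, take $r=1$, $n=3p$, $\theta_1=1/2$ and $\mathcal Q\equiv p$. The data determine the spike direction exactly. Yet every eigenvector of every equivariant estimator is asymptotically orthogonal to it.

## VI. Conclusion

In the regimes studied here, the GCWE limits all affine equivariant estimators under all radial laws. The largest fraction of its error that can be removed is asymptotically $n/p^2$. We have not determined the optimal factor for a prescribed radial law, nor proved the subspace bound (4) when $c>0$ and $r>1$.

## Appendices

The finite-sample results follow from one lemma.

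**Lemma 1.** Let $a\ge1$, $N=a+p$ and $\Gamma\succ0$. Let $\Omega\neq\emptyset$ be the set of positive definite matrices in an $m$-dimensional affine space of Hermitian matrices. Let $W$ have density $w\propto\det(W)^ae^{-\operatorname{tr}\Gamma W}$ on $\Omega$. Put $\bar W=\mathbb EW$, $\bar V=\mathbb EW^{-1}$ and $T=\bar W^{1/2}\bar V\bar W^{1/2}$. Then
$$I\preceq T\preceq\frac Na\,I,\qquad \operatorname{tr}T=p+\frac ma.\tag{5}$$
Consequently, $\mathbb E\,\mathcal L(M,W)\ge (m/p^2)\,R(N)$ for every fixed $M\succ0$.

*Proof:* The case $m=0$ is trivial. Otherwise choose Euclidean coordinates on $\Omega$, and let $E_j=\partial_jW$, which are constant Hermitian matrices.

*The trace.* The density vanishes on $\partial\Omega$ and decays exponentially. The divergence of $w\,(W-\bar W)$ is
$$w\big[m+a\operatorname{tr}\big(W^{-1}(W-\bar W)\big)-\operatorname{tr}\big(\Gamma(W-\bar W)\big)\big].$$
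It is integrable because $a\ge1$, and its integral is zero. This gives the trace identity.

*The operator bounds.* The function $\ln w$ is strictly concave and tends to $-\infty$ at the boundary and at infinity. For small $t>0$, the set $\{w>t\}$ is therefore a smooth bounded convex domain with closure in $\Omega$. It suffices to prove the bounds for $w$ restricted to this domain and renormalized, and then to let $t\downarrow0$.

For $\mathbb C^p$-valued functions put
$$\langle f,f'\rangle=w\operatorname{Re}(f'^HWf),\qquad \delta_jf=-(wW)^{-1}\partial_j(wWf).$$
With $\nu$ the outer unit normal,
$$\int\langle\delta_jf,f'\rangle=\int\langle f,\partial_jf'\rangle-\int_\partial\nu_j\langle f,f'\rangle.\tag{6}$$

Fix $v\in\mathbb C^p$ and let $f=(W^{-1}-\bar W^{-1})v$. Then $\int wWf=0$, and
$$\Delta:=\int\langle f,f\rangle=v^H(\bar V-\bar W^{-1})v.$$
In particular $T\succeq I$.

Since $\int wWf=0$, the Neumann problem $\sum_j\delta_j\partial_j\phi=f$, $\partial_\nu\phi=0$ has a solution by the Lax–Milgram theorem. The solution is smooth up to the boundary, because the coefficients are smooth and the principal part is the scalar Laplacian. Write $\phi_j$ and $\phi_{jl}$ for its derivatives, and put $\xi=\sum_jE_j\phi_j$. By (6),
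$$\Delta=\sum_l\int\langle\partial_lf,\phi_l\rangle=-\int w\operatorname{Re}(\xi^HW^{-1}v).$$
The Cauchy–Schwarz inequality gives
$$\Delta^2\le v^H\bar Vv\int w\,\xi^HW^{-1}\xi.\tag{7}$$

Next, differentiating the equation for $\phi$ gives $\partial_lf=\sum_j(\delta_j\phi_{jl}+C_{lj}\phi_j)$, where
$$C_{lj}=W^{-1}E_lW^{-1}E_j+a\operatorname{tr}(W^{-1}E_lW^{-1}E_j)\,I.$$
By (6), the terms $\delta_j\phi_{jl}$ contribute to $\Delta$ the amount
$$\int\sum_{j,l}\langle\phi_{jl},\phi_{jl}\rangle-\int_\partial\sum_{j,l}\nu_j\langle\phi_{jl},\phi_l\rangle.$$
This is nonnegative. Indeed, extend $\nu$ as the gradient of the signed distance. Differentiating $\sum_j\nu_j\phi_j=0$ tangentially gives, on the boundary,
$$-\sum_{j,l}\nu_j\langle\phi_{jl},\phi_l\rangle=\sum_{j,l}(\partial_l\nu_j)\langle\phi_j,\phi_l\rangle,$$
which is nonnegative by convexity. Hence
$$\Delta\ge\int w\Big[\xi^HW^{-1}\xi+a\sum_{j,l}\operatorname{tr}(W^{-1}E_lW^{-1}E_j)\,\phi_l^HW\phi_j\Big].$$

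The double sum is the squared norm of the tensor
$$X_{\alpha\beta\gamma}=\sum_j(W^{-1/2}E_jW^{-1/2})_{\alpha\beta}\,(W^{1/2}\phi_j)_\gamma.$$
Since $(W^{-1/2}\xi)_\alpha=\sum_\beta X_{\alpha\beta\beta}$, we have $\xi^HW^{-1}\xi\le p\|X\|^2$. Thus $\Delta\ge\frac Np\int w\,\xi^HW^{-1}\xi$. Together with (7), this gives $\Delta\le\frac pNv^H\bar Vv$, which is $T\preceq\frac NaI$.

*The risk.* Let $t_j$ be the eigenvalues of $T$ and put $q=\sqrt{N/a}$. Apply $\|A\|_F^2+\|B\|_F^2\ge2\|AB\|_1$ to $A=\bar V^{1/2}M^{1/2}$ and $B=M^{-1/2}\bar W^{1/2}$. By (5),
$$\mathbb E\,\mathcal L(M,W)\ge2\sum_j(\sqrt{t_j}-1)\ge\frac2{1+q}\sum_j(t_j-1)=\frac{2m}{(1+q)a}=\frac m{p^2}R(N).\qquad∎$$

### Appendix A. Proof of Theorem 1

Given $\mathcal F$, the matrix $W$ has the law in Lemma 1 with $a=n-p$, $\Gamma=nI$ and $m=p^2-k$. The matrix $M$ in (1) is $\mathcal F$-measurable. This proves the first claim.

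For the second, give $K=\Sigma^{-1}$ the prior density proportional to $e^{-\operatorname{tr}K}$. Given the cores $x_i=\Sigma^{1/2}g_i$, its density is proportional to
$$\det(K)^n\exp\Big(-\operatorname{tr}K\big(I+\textstyle\sum_ix_ix_i^H\big)\Big).$$
The data are a function of the $x_i$, the $\mathcal Q_i$ and the $n$ linear measurements $x_i^HKx_i$. Condition on all of these, and apply Lemma 1 to $K$ with $a=n$, $m=p^2-k$ and $M=\widehat\Sigma^{-1}$. Since $\mathcal L(\widehat\Sigma^{-1},K)=\mathcal L(\widehat\Sigma,\Sigma)$, this bounds the Bayes risk, and hence the maximal risk. ∎

### Appendix B. Proof of Theorem 2

The linear change of variables $K\mapsto A^{-H}KA^{-1}$ shows that $\widehat\Sigma_*$ is equivariant.

For the data $Z_0$, the constraints read $\mathcal PK=\mathcal PW$. They fix $\operatorname{tr}K$, because $I\in\mathcal V$. The law defining $\widehat\Sigma_*(Z_0)$ is thus the law of $W$ given $\mathcal F$, and
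$$M=\mathbb E[W\mid\mathcal F].\tag{8}$$

By (1) and (5), $\mathbb E\operatorname{tr}S=p$ and $\mathbb E\operatorname{tr}S^{-1}=p+m/a$, with $m=p^2-n$ and $a=n-p$. This gives the risk, and unitary invariance gives $\mathbb ES=I$.

Put $q^2=n/a$ and $q_*^2=1+m/(pa)=q^2(1-1/p)$. The best multiple has risk
$$2p(q_*-1)=\frac{2m}{(1+q_*)a}.$$
Its ratio to the lower bound is $(1+q)/(1+q_*)\le q/q_*=\sqrt{p/(p-1)}$ when $m>0$. Both quantities vanish when $m=0$. ∎

### Appendix C. Proof of Theorem 3

We use standard Wishart estimates [20], [21]. For an absolute constant $C_0$, the bound $\|W-I\|\le C_0\sqrt{c_n}$ holds in mean and with probability tending to one. Also $\|W^{-1}\|=O_P(1)$.

*Step 1: mutual information.* Condition on $Y$ and the $\mathcal Q_i$, so that $\mathcal P$ is fixed. All bounds below are uniform in these variables. Put $A=\mathcal PW$, $B=\mathcal P^\perp W$ and $a=n-p$.

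For Hermitian $E$ with $\|E\|_F=1$, we have $\operatorname{Var}\operatorname{tr}(EW)=1/n$. The differential entropy of $A$ therefore satisfies $h(A)\le\frac k2\ln(2\pi e/n)$.

By the inverse Wishart moments [22], the Fisher information of the density of $W$ in direction $E$ is
$$a\,\mathbb E\operatorname{tr}(W^{-1}EW^{-1}E)=n^2\,\frac{a+(\operatorname{tr}E)^2}{a^2-1}\le\frac{n^3}{a^2-1}.$$
Stam's inequality [23] states that a density on $\mathbb R^k$ with total Fisher information $J$ has entropy at least $\frac k2\ln(2\pi ek/J)$. Apply it to the law of $A$ given $B$, and average by Jensen's inequality. The mutual information satisfies
$$\mathrm I(A;B)=h(A)-h(A\mid B)\le\frac k2\ln\frac{n^2}{a^2-1}\le n\ln\frac n{a-1}=O(p).$$

*Step 2: the coupling.* Draw $\widetilde G$ from the standard complex Gaussian law on $p\times n$ matrices conditioned on $\mathcal P^\perp(\widetilde G\widetilde G^H/n)=B$, independently of $A$ given $B$. Then $\widetilde G$ is standard Gaussian and $\mathrm I(A;\widetilde G)=\mathrm I(A;B)$.

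Talagrand's inequality [24] bounds the squared Wasserstein distance from any law to the standard complex Gaussian law by their relative entropy. Apply it to the law of $\widetilde G$ given $A$. It yields a standard Gaussian $G'$, independent of $\mathcal F$, with $\mathbb E\|\widetilde G-G'\|_F^2=O(p)$.

Put $W'=G'G'^H/n$. Then
$$\|\mathcal P^\perp(W-W')\|_F\le\frac{(\|\widetilde G\|+\|G'\|)\,\|\widetilde G-G'\|_F}n=O_P(\sqrt{c_n}).\tag{9}$$
Moreover $\mathbb E\|\mathcal P(W-I)\|_F^2=k/n\le1$, and likewise for $W'$. Hence $\|W-W'\|_F=O_P(1)$, and so $d_{nat}(W,W')=O_P(1)$.

The distance $d_{nat}$ is invariant under congruence and dominates the Frobenius distance between matrix logarithms [25, Ch. 6]. Apply this after congruence by $M^{-1/2}$. The Hoffman–Wielandt inequality then gives the first claim.

*Step 3: distance from small subspaces.* Now let $c_n\to0$ and $n/p^2\to\kappa<1$. Given $\mathcal F$, the matrix $B'=\mathcal P^\perp W'$ is centred and has variance $1/n$ in each unit direction of $\mathcal V^\perp$. Thus $\mathbb E\|B'\|_F^2=p^2/n-1$.

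The gradient of $\|B'\|_F$ in $G'$ has norm at most $2\|G'\|/n$. By the Gaussian Poincaré inequality, $\|B'\|_F$ has conditional variance $O(1/n)$. The projection of $B'$ onto an $\mathcal F$-measurable subspace of dimension at most three has mean square at most $3/n$. With (9), every such subspace $\mathcal U$ of Hermitian matrices satisfies
$$\inf_{H\in\mathcal U}\|W-H\|_F\ge\sqrt{p^2/n-1}-o_P(1).\tag{10}$$

*Step 4: a truncated variance bound.* We show that for each $\epsilon>0$ there is $L$ such that, with probability tending to one,
$$\inf_{t>0}\ \frac1p\sum_j\min\{(t/s_j-1)^2,\ L^2c_n\}\ \ge\ (1-\kappa-\epsilon)\,c_n.\tag{11}$$

Work on the event $\|W-I\|\le C_0\sqrt{c_n}$. The numbers $t/s_j-1$ are the eigenvalues of $W^{-1/2}(tM-W)W^{-1/2}$. By Ostrowski's theorem they equal those of $tM-W$ up to factors $1+O(\sqrt{c_n})$. It therefore suffices to bound from below
$$\Lambda_t=\sum_j\min\{\lambda_j(tM-W)^2,\ L^2c_n\}.$$

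Rescale $M$ so that its $\lceil p/2\rceil$th eigenvalue is one, and take $L\ge2$. Only those $t$ with $\Lambda_t\le pc_n$ need be considered. For them, at most $p/4$ eigenvalues of $tM-W$ exceed $2\sqrt{c_n}$ in modulus. Weyl's inequality gives $|t-1|\le(2+C_0)\sqrt{c_n}$.

Let $\Pi$ be the spectral projector of $M$ for $|\lambda-1|\le L\sqrt{c_n}/2$, and let $d$ be its corank. For $L$ large in terms of $C_0$, and $c_n$ small, two bounds hold.

- We have $\|\Pi(tM-W)\Pi\|\le L\sqrt{c_n}$. Compression does not increase singular values, so $\|\Pi(tM-W)\Pi\|_F^2\le\Lambda_t$.
- By Weyl's inequality, $tM-W$ has at least $d$ eigenvalues of modulus at least $L\sqrt{c_n}/4$. So $dc_n\le16\Lambda_t/L^2$.

Also $\|(W-I)-\Pi(W-I)\Pi\|_F^2\le2C_0^2dc_n$. The matrix $H_t=I+\Pi(tM-I)\Pi$ therefore satisfies
$$\|W-H_t\|_F\le(1+6C_0/L)\sqrt{\Lambda_t}.$$
All the $H_t$ lie in the span of $I$, $\Pi$ and $\Pi M\Pi$. Since $pc_n=p^2/n\ge1$ eventually, (10) gives (11).

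Finally, $\ln^2s\ge(1-o(1))\min\{(1/s-1)^2,L^2c_n\}$ uniformly in $s>0$. Taking $t=1$ in (11) proves the second claim. ∎

### Appendix D. Proof of Theorem 4

Take $\gamma=1$, and put $\Theta=\operatorname{diag}(\theta_i)$ and $\ell_i=1+\theta_i$. By unitary invariance, $S=\sum_js_jv_jv_j^H$ with a Haar-distributed basis $(v_j)$. Put $\chi_j=U_r^Hv_j$.

The partial sums $\sum_{j\le J}\chi_j\chi_j^H$ increase with $J$. They have mean $(J/p)I_r$ and entrywise variance $O(1/p)$. Their maximal deviation $\eta$ from the mean, in operator norm, therefore tends to zero in probability. Summation by parts gives, for all $r\times r$ matrices $A_j$,
$$\Big|\sum_j\chi_j^HA_j\chi_j-\frac1p\sum_j\operatorname{tr}A_j\Big|\le\eta\Big(\|A_p\|_1+\sum_{j<p}\|A_{j+1}-A_j\|_1\Big).\tag{12}$$
Below, $x$ is any unit eigenvector of $\widehat\Sigma$, with eigenvalue $z$, and $b=U_r^Hx$.

**Case $c=0$.** Put $x_\perp=x-U_rb$, $b'=(I+\Theta)^{-1/2}b$ and $\omega_j=z/s_j$. The eigenvalue equation is $\Sigma^{1/2}x=zS^{-1}\Sigma^{-1/2}x$. Its component along $v_j$ reads
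$$(\omega_j-1)\,v_j^Hx_\perp=\chi_j^H\big(\Theta-(\omega_j-1)I\big)b'.$$
For $\omega_j\ne1$ this gives $v_j^Hx_\perp=\chi_j^Hh_j$, where
$$h_j=\frac{\Theta b'}{\omega_j-1}-b',\qquad \|h_j\|^2=\sum_i|b_i|^2\frac{(\ell_i-\omega_j)^2}{\ell_i(\omega_j-1)^2}.$$

Suppose $b\ne0$. Take $L$ from (11) and put $\varrho^2=L^2c_n\max_i\ell_i/\theta_i^2$. Let $\widetilde h_j$ be the radial projection of $h_j$ onto the ball of radius $\varrho$. If $\omega_j=1$, set $\|h_j\|=\infty$ and $\widetilde h_j=\varrho\,\Theta b'/\|\Theta b'\|$, so that $\chi_j^H\widetilde h_j=0$. In all cases $|v_j^Hx_\perp|\ge|\chi_j^H\widetilde h_j|$.

On each of the ranges $\omega_j<1$ and $\omega_j>1$, the points $h_j$ move monotonically along a real line. The radial projection of a line has length at most $(2+\pi)\varrho$. Hence the matrices $\widetilde h_j\widetilde h_j^H$ have total variation $O(c_n)$. By (12), uniformly in $x$,
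$$\|x_\perp\|^2\ge\frac1p\sum_j\min\{\|h_j\|^2,\varrho^2\}-o_P(c_n).$$

With $\delta=\omega_j/\ell_i-1$,
$$\frac{(\ell_i-\omega_j)^2}{\ell_i(\omega_j-1)^2}\ge\frac{\ell_i\delta^2}{(\theta_i+\ell_i|\delta|)^2}\ge\frac{\ell_i\min\{\delta^2,L^2c_n\}}{(\theta_i+\ell_iL\sqrt{c_n})^2}.$$
The last expression is at most $\varrho^2$, and $\sum_i|b_i|^2\le1$. Now apply (11) with $t=z/\ell_i$, and use $e_i\sim c_n\ell_i/\theta_i^2$. Since $\epsilon$ is arbitrary, we obtain, uniformly in $x$,
$$\|x_\perp\|^2\ge(1-\kappa)\sum_ie_i|b_i|^2-o_P(c_n).\tag{13}$$
This is trivially true for $b=0$ as well.

As $1-|b_i|^2\ge\|x_\perp\|^2$ and $e_i\to0$, the eigenvector bound follows. Summing (13) over $\widehat u_1,\dots,\widehat u_r$ gives (4), because
$$\tfrac12\|\widehat\Pi_r-\Pi_r\|_F^2=\sum_{l\le r}\|(\widehat u_l)_\perp\|^2=\sum_{i\le r}\big(1-u_i^H\widehat\Pi_ru_i\big).\tag{14}$$

**Case $c>0$.** For a probability measure $\mu$ on $(0,\infty)$ and $\operatorname{Im}\zeta>0$, put $\psi_\mu(\zeta)=\int\frac s{\zeta-s}\,d\mu(s)$. Then $\operatorname{Im}\psi_\mu<0$, and
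$$\arg\zeta\le\arg\big(1+1/\psi_\mu(\zeta)\big)<\pi.\tag{15}$$
To check this standard fact, let $g=\int(\zeta-s)^{-1}d\mu$. The Cauchy–Schwarz inequality gives $\operatorname{Im}(1/g)\ge\operatorname{Im}\zeta$. Hence $(1+1/\psi_\mu)/\zeta=1/(\zeta-1/g)$ has nonnegative imaginary part.

Fix a small $\epsilon>0$ and restrict $\zeta$ to the ray $\{t(1+\mathrm i\epsilon):t>0\}$. On this ray, $s\mapsto s/(\zeta-s)$ is bounded, has bounded variation and is Lipschitz in $\ln s$, with constants depending only on $\epsilon$. Let $\psi$, $\psi'$ and $\psi_0$ be the transforms of the empirical spectral measures of $S$, $M^{-1}W'$ and $M^{-1}$. Put $\bar\psi=\mathbb E[\psi'\mid\mathcal F]$.

*Step 1: concentration.* Condition on $\mathcal F$. We may take $M^{-1}=\operatorname{diag}(\mu_j)$. The $s'_j$ are then the nonzero eigenvalues of $D=\frac1n\sum_{j\le p}\mu_ja_ja_j^H$, with i.i.d. $a_j\sim\mathcal{CN}(0,I_n)$.

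Changing one $a_j$ moves their empirical distribution function by at most $2/p$. By the Efron–Stein inequality, its variance at each point is $O(1/p)$. By monotonicity it is uniformly close to its mean, in probability. Together with Theorem 3, this gives
$$\sup_\zeta|\psi-\bar\psi|+\sup_\zeta|\psi'-\bar\psi|=o_P(1).$$

*Step 2: a Marchenko–Pastur equation, uniform in $M$.* We follow the usual leave-one-out argument [21]. Let $D_j$ be $D$ without its $j$th term, and put $\beta_j=\frac\zeta na_j^H(\zeta-D_j)^{-1}a_j$. The Sherman–Morrison formula gives
$$\psi'=\frac1p\sum_j\frac{\mu_j}{\zeta/\beta_j-\mu_j}.$$
The summands are the diagonal entries of $S'(\zeta-S')^{-1}$, where $S'=M^{-1/2}W'M^{-1/2}$. They are therefore bounded.

The norm of $\zeta(\zeta-D_j)^{-1}$ is bounded. By interlacing, its trace differs by $O(1)$ from $\operatorname{tr}\zeta(\zeta-D)^{-1}=n+p\psi'$. Hence $\beta_j-\beta\to0$ in conditional mean square, where $\beta=1+c_n\bar\psi$, uniformly in $j$, $M$ and $\zeta$.

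If $\operatorname{Re}\bar\psi\ge0$, then $\operatorname{Re}\beta\ge1$ and $\operatorname{Im}\beta\le0$. So $\arg(\zeta/\beta)$ lies in $[\arg\zeta,\arg\zeta+\pi/2]$, and the summands are uniformly Lipschitz in $\beta_j$ near $\beta$. Therefore, uniformly,
$$\bar\psi(\zeta)=\psi_0(\zeta/\beta)+o(1)\qquad\text{whenever }\operatorname{Re}\bar\psi(\zeta)\ge0.\tag{16}$$

*Step 3: the overlap.* By (12), $\Psi:=U_r^HS(\zeta-S)^{-1}U_r=\psi I_r+o_P(1)$, uniformly on the ray. Also
$$\widehat\Sigma(\zeta-\widehat\Sigma)^{-1}=\Sigma^{1/2}\big(\zeta S^{-1}-I-U_r\Theta U_r^H\big)^{-1}\Sigma^{1/2}.$$
By (15), $|1-\theta_l\psi|\ge|\psi|\sin(\arg\zeta)$ for each $l$. Since also $|1-\theta_l\psi|\ge1-\theta_l|\psi|$, these numbers stay away from zero. With $\tau=1/\psi$, the Woodbury identity gives
$$u_i^H\widehat\Sigma(\zeta-\widehat\Sigma)^{-1}u_i=\ell_i\big[(I-\Psi\Theta)^{-1}\Psi\big]_{ii}=\frac{\ell_i}{\tau-\theta_i}+o_P(1).\tag{17}$$

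Let $\varphi(\tau)=\ln(1+\tau)+\ln(1+c/\tau)$. Its derivative satisfies
$$\ell_i\,\varphi'(\theta_i)=\frac{\theta_i^2-c}{\theta_i(\theta_i+c)},\qquad\text{so}\qquad \ell_i\,\varphi'(\theta_i)_+=1-\lim e_i.$$
Fix $\delta>\ell_i\varphi'(\theta_i)_+$, and consider the event that some eigenvector has $|b_i|^2\ge\delta$.

At $\zeta=z(1+\mathrm i\epsilon)$, the left side of (17) has imaginary part at most $-\delta/\epsilon$. Hence $|\tau-\theta_i|\le\epsilon\ell_i/\delta+o_P(1)$. For small $\epsilon$, the value $\bar\psi(\zeta)$ is then close to $1/\theta_i$, and (16) applies. Using (15) for $\psi_0$ at $\zeta/\beta$, we get
$$\arctan\epsilon=\arg(\zeta/\beta)+\arg\beta\le\operatorname{Im}\varphi(\tau)+o_P(1).$$
Since $\operatorname{Im}\tau>0$, Taylor expansion at $\theta_i$ bounds the right side by
$$\epsilon\,\ell_i\varphi'(\theta_i)_+/\delta+O(\epsilon^2)+o_P(1).$$
The constant in $O(\epsilon^2)$ depends only on $\theta_i$, $c$ and $\delta$, and the coefficient of $\epsilon$ is less than one. Choosing $\epsilon$ small and fixed shows that the event has probability tending to zero. ∎

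### Appendix E. Proof of Theorem 5

Let $c>0$. For $\theta_i>\sqrt c$, the Gaussian SCM satisfies
$$|u_i^H\widehat u_i|^2\to\frac{\theta_i^2-c}{\theta_i(\theta_i+c)}$$
by [14], [15]. For $\theta_i\le\sqrt c$, Theorem 4 gives the limit zero.

Let $c=0$. By (8) and Jensen's inequality, $\mathbb E\|M-I\|\le C_0\sqrt{c_n}$. Hence $\|S-I\|=O_P(\sqrt{c_n})$. Work in an eigenbasis of $\Sigma$, with $\gamma=1$ and $\ell_j=1$ for $j>r$. The eigengaps are fixed, so first-order perturbation theory gives
$$\sqrt{1-|u_i^H\widehat u_i|^2}=\sqrt{X_i}+O_P(c_n),\qquad X_i=\sum_{j\ne i}\frac{\ell_i\ell_j}{(\ell_i-\ell_j)^2}|S_{ji}|^2.$$

The event $\mathcal E=\{\|S-I\|\le c_n^{1/4}\}$ is unitarily invariant and has probability tending to one. Since $\|S-I\|_F^2\le\|S\|\,\mathcal L(\widehat\Sigma_*,\Sigma)$, Theorem 2 and unitary invariance give, for $j\neq i$,
$$\mathbb E\big[|S_{ji}|^2\mathbf 1_{\mathcal E}\big]\le\frac{1+c_n^{1/4}}{p(p-1)}\cdot\frac{p^2-n}{n-p}=\frac{1-\kappa+o(1)}n.$$

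The nonnegative variable $X_i\mathbf 1_{\mathcal E}/e_i$ thus has mean at most $1-\kappa+o(1)$. By Theorem 4 it is at least $1-\kappa-o_P(1)$. It therefore converges to $1-\kappa$ in probability.

Finally, (14) is at most $\sum_i(1-|u_i^H\widehat u_i|^2)$, which gives equality in (4). ∎

### Appendix F. Proof of Proposition 1

The law of $\rho$ depends on neither $\Sigma$ nor $d$. Take $\Sigma=I$ and $d=g_N$, an additional independent Gaussian vector, where $N=n+1$. Define $W$, $Y$ and $\mathcal F$ from all $N$ vectors. Then $S=W^{1/2}M^{-1}W^{1/2}$ still holds with $M$ measurable with respect to $\mathcal F$.

Let $\bar W$, $\bar V$ and $T$ be as in Lemma 1 for the law of $W$ given $\mathcal F$, with $a=N-p$. With $y=y_N$, the Cauchy–Schwarz inequality gives
$$\mathbb E[1/\rho\mid\mathcal F]=\frac{(y^HM\bar VMy)(y^H\bar Wy)}{(y^HMy)^2}\ge\frac1{f_N^HT^{-1}f_N},$$
where the $f_i=\bar W^{1/2}y_i/\|g_i\|$ are unit vectors. By Jensen's inequality and exchangeability,
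$$\frac1{\mathbb E[1/\rho]}\le\frac1N\,\mathbb E\sum_{i\le N}f_i^HT^{-1}f_i.$$

Put $H=I-\frac aNT$. By (5), $H\succeq0$ and $\operatorname{tr}H\le1$. Convexity of $1/t$ on $[1,N/a]$ gives $T^{-1}\preceq\frac aNI+H$. The last display is therefore at most
$$\frac aN+\frac1N\,\mathbb E\Big\|\sum_if_if_i^H\Big\|.$$

The Gram matrix of the $f_i$ is the conditional mean, given $\mathcal F$, of the Gram matrix of the $g_i/\|g_i\|$. Apply Jensen's inequality to this mean, and then to the norms $\|g_i\|^2$, which are independent of the directions. This gives
$$\mathbb E\Big\|\sum_if_if_i^H\Big\|\le\mathbb E\Big\|\sum_i\frac{g_ig_i^H}{\|g_i\|^2}\Big\|\le\frac Np\,\mathbb E\|W\|.$$
Since $\mathbb E\|W\|\le1+C_0$, the claim follows. ∎
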